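# Boosted Rotated Binary Histograms Attain the Minimax Rate in Few Iterations Exactly up to Smoothness $d/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *gradient boosted binary histogram ensemble* (GBBHE) fits residuals with averages of randomly rotated, centered dyadic trees. Its existing theory treats a penalized surrogate, gives a convergence exponent of order $1/d$, and does not distinguish rotated from unrotated trees. We determine the exact exponent of the algorithm itself on every Sobolev class $H^s$, for smooth design densities and $n^{o(1)}$ iterations. With rotation, GBBHE attains the minimax exponent $2s/(2s+d)$ if and only if $s\le d/2$. Above this threshold the exponent is explicit, exceeds $1/2$, and stops increasing at $s=(d+1)/2$. In particular, $d^2$ iterations give excess risk $o(n^{-1/2})$ for smooth targets in every dimension. Both ingredients are necessary: the exponent is at most $2/(d+2)$ without rotation and at most $4/(d+4)$ without boosting. The proofs rest on the fact that averaging over rotations turns mixed smoothness $\beta<1/2$ into isotropic smoothness $d\beta$.

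## 1 Introduction

Gradient boosting (Friedman, 2001) builds a regressor by repeatedly fitting residuals. For smooth base learners its benefit is well understood: refitting raises the order of the bias, so the estimator exploits more smoothness than its base learner does (Bühlmann and Yu, 2003; Park et al., 2009). This requires the residual of a smooth function to be smooth again. A tree introduces jumps at its splits, and if the splits lie on a dyadic grid, averaging trees does not remove them.

Hang et al. (2021) proposed GBBHE for large-scale regression. It combines boosting with the centered trees studied by Biau (2012) and the random rotations of Blaser and Fryzlewicz (2016). Each of its $T$ sequential iterations averages $K$ trees, which can be grown in parallel. For a regularized risk minimizer modelled on this algorithm, they give the rate $n^{-1/(2+d\log 2)}$ on $C^{1,0}$, and they remark that rotation does not change the order of their rates. In their experiments, however, rotation changes the test error substantially. It remained unknown how fast the algorithm converges, whether boosting improves on the ensemble being boosted, and whether rotation affects the rate.

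This paper answers these questions in the regime of few iterations, for which GBBHE was designed. Our contributions are the following.

*(i)* We prove that GBBHE with rotation attains the minimax rate on $H^s$, up to a factor $n^{o(1)}$, for all $s\le d/2$. The number of iterations may tend to infinity arbitrarily slowly. The result concerns the actual iterates, with random design and finitely many trees.

*(ii)* We prove that $d/2$ is the exact threshold. For every $s>d/2$ we give matching upper and lower bounds on the exponent.

*(iii)* We prove that boosting without rotation exploits at most one derivative, and that rotation without boosting exploits at most two.

Section 2 describes the algorithm, Section 3 states the results, and Section 4 discusses them. The error analysis is in Section 5 and the proofs are in Section 6.

## 2 Methodology

### 2.1 Notations

The dimension $d\ge2$ is fixed, and tuning parameters may depend on $n$. We write

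- $a_n\lesssim b_n$ if $a_n\le Cb_n$, and $a_n\asymp b_n$ if also $b_n\lesssim a_n$;
- $a_n\lessapprox b_n$ if $a_n\le n^{o(1)}b_n$;
- $a_n\ll b_n$ if $a_n\le n^{-c}b_n$ for some $c>0$.

These relations are required only for large $n$. Constants may depend on $d$, the design, the noise level and fixed exponents.

The norm and inner product of $L_2(\mathbb R^d)$ are $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$. We put $\widehat g(\xi)=\int g(x)e^{-i\xi\cdot x}dx$ and
$$\|g\|_{H^a}^2=(2\pi)^{-d}\int(1+|\xi|^2)^a|\widehat g(\xi)|^2d\xi .$$
For $u\in\mathbb C^n$, let $\|u\|_n^2=n^{-1}\sum_i|u_i|^2$. Where a vector is expected, a function stands for its values at the sample points.

### 2.2 Least Square Regression

We observe $n$ independent copies of $(X,Y)$, where $Y=f(X)+\varepsilon$. The input $X$ has density $w$. The noise is independent of $X$, with mean zero and variance $\sigma^2\in(0,\infty)$. The excess least square risk of a predictor $F$ is $\|F-f\|_w^2=\int|F-f|^2w$.

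### 2.3 Binary Histogram for Regression

Fix a radius $r$ and a depth $p\ge 1$. Starting from $[-r,r)^d$, split every current cell at the midpoint of a coordinate chosen uniformly, independently for each cell. Do this $p$ times. Pulling the $2^p$ cells back under $x\mapsto Rx$ gives a partition $\pi$. *With rotation*, $R$ is Haar distributed on $SO(d)$ and independent of the splits. *Without rotation*, $R=I$.

For $u\in\mathbb R^n$, the histogram $\Pi^{\mathrm D}_\pi u$ equals, on each cell, the mean of the $u_i$ whose $X_i$ lie in that cell. It is zero on empty cells and outside the root cell.

### 2.4 Gradient Boosted Binary Histogram Ensemble

Let $\rho\in(0,1]$ be the learning rate, and let the $\pi_{t,k}$ be independent copies of $\pi$, independent of the data. GBBHE starts from $F_0=0$ and computes
$$F_t=F_{t-1}+\frac{\rho}{K}\sum_{k=1}^K\Pi^{\mathrm D}_{\pi_{t,k}}(Y-F_{t-1}),\qquad t=1,\dots,T, \tag{1}$$
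where $Y$ now denotes the response vector. We write $\tau=\rho T$ and $\mathcal E_n(f)=\mathbb E\|F_T-f\|_w^2$. The condition $\tau\lessapprox1$ used below holds for every learning rate if $T\le n^{o(1)}$.

## 3 Theoretical Results

### 3.1 Fundamental Assumption

The target belongs to $\mathcal F^s=\{f:\|f\|_{H^s}\le1,\ \|f\|_\infty\le1\}$ for some $s>0$. The following is assumed throughout.

**Assumption A.** The density $w\in C^{2d}(\mathbb R^d)$ is bounded. There is a constant $C_0$ such that, wherever $w(x)>0$,
$$|x|+\max_{|\alpha|\le2d}\frac{|\partial^\alpha w(x)|}{w(x)}\le C_0(1+|\log w(x)|)^{C_0}.$$
The radius satisfies $1\le r\lessapprox1$ and $\mathrm P(|X|\ge r)\le n^{-10}$.

The condition on $w$ forces stretched exponential tails, so a power of $\log n$ can serve as $r$. A constant suffices if $w$ has compact support.

**Remark (Admissible designs).** Gaussian densities and the bump $\varphi\propto\exp(-1/(1-|x|^2))_+$ on the unit ball satisfy the assumption. So does the convolution of *any* compactly supported distribution with any rescaling $\varphi$ of either one. Indeed, $|\partial^\alpha\varphi|\le G(\varphi)$ for a concave function $G(t)=Ct\log^{C}(C'/t)$, and Jensen's inequality gives $|\partial^\alpha w|\le G(w)$. Thus every bounded design is covered after an arbitrarily small blur.

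For Gaussian noise, the minimax risk over $\mathcal F^s$ is $n^{-2s/(2s+d)+o(1)}$. The lower bound is the classical bump construction (Stone, 1982) in a ball where $w$ is bounded below. The upper bound is attained by truncated least squares on piecewise polynomials (Györfi et al., 2002, Chapter 11).

### 3.2 Convergence Rates for GBBHE in $H^s$

Define
$$\gamma(\theta)=-d\log_2\Big(1-\frac{1-2^{-\theta}}{d}\Big).$$
This function is increasing and strictly concave, with $\gamma(0)=0$ and $\gamma'(0)=1$. For $\theta>0$,
$$\theta-\theta^2/2\le(1-2^{-\theta})/\log2\le\gamma(\theta)<\theta .$$
For $s>d/2$ put $\theta_s=\min\{s-d/2,\,1/2\}$. The *effective smoothness* and its version for $T$ iterations are
$$\kappa=\begin{cases}s,&s\le d/2,\\ \frac d2+\gamma(\theta_s),&s>d/2,\end{cases}\qquad
\kappa_T=\begin{cases}T\gamma(s/T),&s\le d/2,\\ (T-1)\gamma\big(\frac{d}{2(T-1)}\big)+\gamma(\theta_s),&s>d/2.\end{cases}$$
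They satisfy $0\le\kappa-\kappa_T\le d^2/(8(T-1))$.

**Theorem 1.** Consider GBBHE with rotation.

(i) Let $\tau\lessapprox1$, and suppose that either $\rho=1$ and $T\to\infty$, or $\tau\ge\log n$. If $2^p\asymp n^{d/(2\kappa+d)}$ and $TK\ge n^{2\kappa/(2\kappa+d)}$, then
$$\sup_{f\in\mathcal F^s}\mathcal E_n(f)\lessapprox n^{-\frac{2\kappa}{2\kappa+d}} .$$

(ii) If $\rho=1$ and $T\ge d+1$ is fixed, the same bound holds with $\kappa_T$ in place of $\kappa$, both in the bound and in the choice of $p$ and $K$.

**Theorem 2.** Let $w(0)>0$, and consider GBBHE with rotation. For every choice of $p,K,T,\rho$ with $\tau\lessapprox1$,
$$\sup_{f\in\mathcal F^s}\mathcal E_n(f)\gtrapprox n^{-\frac{2\kappa}{2\kappa+d}} .$$
If $s\ge(d+1)/2$, the bound holds for one fixed $f\in C_c^\infty(\mathbb R^d)$.

**Remark (Convergence rate).** Since $\gamma(\theta)<\theta$, we have $\kappa=s$ exactly when $s\le d/2$. For $s\ge(d+1)/2$, the effective smoothness lies between $d/2+0.42$ and $d/2+0.5$. In this range $\kappa_{d^2}>d/2+1/4$, so $d^2$ iterations already give excess risk $o(n^{-1/2})$.

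**Remark (Effect of ensemble).** Any $T\ge\log n$ is allowed in Theorem 1(i) with $\rho=(\log n)/T$. The remaining requirement involves only the product $TK$. Hence the exchange of iterations for parallel trees proposed by Hang et al. (2021) is valid at the minimax exponent.

### 3.3 Lower Bounds without Rotation or without Boosting

**Theorem 3.** Let $w(0)>0$, and fix any $f\in\mathcal F^1\cap C^1$ with $\nabla f(0)\ne0$. Let $p$ and $K$ be arbitrary.

(i) Without rotation, if $\tau\lessapprox1$, then $\mathcal E_n(f)\gtrapprox n^{-2/(2+d)}$.

(ii) With or without rotation, if $\tau\le T_*$ for a fixed integer $T_*$, then $\mathcal E_n(f)\gtrapprox n^{-4T_*/(4T_*+d)}$.

**Remark (Benefits of rotation and boosting).** The case $T_*=1$ includes the rotated ensemble itself. For each compactly supported smooth $f$ as in Theorem 3, the exponents compare as follows.

| Method | Exponent | $d=9$ | $d=90$ |
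|---|---|---|---|
| Boosting without rotation | at most $2/(2+d)$ | 0.182 | 0.022 |
| Rotation without boosting | at most $4/(4+d)$ | 0.308 | 0.043 |
| Both | at least $\frac{d+2\gamma(1/2)}{2d+2\gamma(1/2)}$ | 0.523 | 0.502 |

## 4 Comments and Discussions

### 4.1 Comparisons with the Prior Work

The closest works are Hang et al. (2021) and its predecessor on shifted histograms, Cai et al. (2020). Both analyze penalized minimizers and smoothness at most two. Klusowski (2021) found the sharp rate of unrotated, unboosted centered forests. In our notation its effective smoothness is $\gamma(1)<1$.

Forests with continuously randomized split locations can exploit two derivatives (Arlot and Genuer, 2014; Mourtada et al., 2020; O'Reilly and Tran, 2024). Higher orders have been reached by jackknifing Mondrian forests (Cattaneo et al., 2023) and by fitting polynomials in the leaves (Zhang et al., 2024). GBBHE has constant leaves, splits at fixed distances from the origin, and no random translation. Ki and Guntuboyina (2026) obtain a dimension-free exponent for tree ensembles, but for a constrained least squares estimator and a different function class. O'Reilly (2024) shows that oblique splits help on multi-index models. The separation here needs no such structure.

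Several of our tools are borrowed. The operator form of $L_2$-boosting is from Bühlmann and Yu (2003), and gaining a fixed order of bias per iteration is the approach of Park et al. (2009). The boundedness of Haar projections on Sobolev spaces of mixed order below $1/2$ is classical (see Triebel, 2010). That rotation averages can gain derivatives is known for other operators (Caro et al., 2021). The Fourier argument in Lemma 10 follows the method used for lattice point problems since Kendall (1948).

### 4.2 Comments on Theoretical Results

A step function on a grid has almost half a derivative in each coordinate *simultaneously*. Averaging over rotations adds these orders, which leaves almost $d/2$ derivatives. Residuals therefore stay smooth enough for later iterations to act on them. No more is possible, because all splits at a given distance from the origin are tangent to one sphere. The averaged fit is singular along that sphere, and we show that later iterations cannot cancel the singularity.

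The results have three limitations. They identify exponents for fixed $d$, and leave subpolynomial factors undetermined. They do not cover densities that jump at the boundary of their support, such as the exact uniform design of Hang et al. (2021). Finally, the lower bounds make no claim when $\rho T$ is a power of $n$.

## 5 Error Analysis

### 5.1 Fundamental Lemmas and Propositions

**Lemma 4.** Let $\tau\le n$ and $\|f\|_\infty\le1$. Extend every partition periodically from its root cell to $\mathbb R^d$. Replace $w$ by $(1-n^{-10})w+n^{-10}w_0$, where $w_0$ is the density proportional to $(1+|x|^2)^{-(d+1)/2}$. Then $\mathcal E_n(f)$ changes by $O(n^{-6})$. The new density, again denoted by $w$, satisfies
$$\|\partial^\alpha\log w\|_\infty\lessapprox1\quad(1\le|\alpha|\le2d),\qquad \sup_Cw\lessapprox\frac{\mathrm P_X(C)}{|C|}, \tag{2}$$
uniformly over rotated boxes $C$ with sides at most $2r$.

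From now on we work in this modified model. Note that $\|g\|_w\lesssim\|g\|_2$.

Let $S=(S_1,\dots,S_d)$ be multinomial with $p$ trials and equal probabilities, independent of $R$. Put
$$h=2^{-p/d},\qquad h_j=2r2^{-S_j},\qquad \overline h=\max_jh_j,\qquad\underline h=\min_jh_j .$$
The *grid* of $(R,S)$ is cut out by the hyperplanes $(Rx)_j\in-r+h_j\mathbb Z$. This set of positions is $h_j\mathbb Z$ when $S_j\ge1$. For each fixed $x$, the split counts along the path to $x$ are multinomial (Biau, 2012). Hence the tree cell containing $x$ has the same law as the grid cell containing $x$.

Let $\Pi$, $\Pi^w$ and $\Pi^{\mathrm D}$ denote averaging over grid cells with respect to Lebesgue measure, $w$, and the sample. We have $\Pi=\Pi_1\cdots\Pi_d$, where $\Pi_j$ averages in the $j$-th rotated coordinate. By the equality in law, the mean population tree and the mean empirical tree are
$$A=\mathbb E_{R,S}\Pi^w,\qquad A^{\mathrm D}=\mathbb E_{R,S}\Pi^{\mathrm D}.$$
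The operator $A$ is self-adjoint on $L_2(w)$, with spectrum in $[0,1]$. Put $B=I-A$. The multinomial generating function gives
$$\mathbb Eh_1^\theta=(2r)^\theta h^{\gamma(\theta)},\qquad\mathbb E(h_1h_2)^\theta\le(\mathbb Eh_1^\theta)^2 . \tag{3}$$
Since $\gamma'(0)=1$,
$$\text{for each }\eta\in(0,1)\text{ there is }\vartheta\in(0,1/2]\text{ with }\gamma(\vartheta)>(1-\eta)\vartheta . \tag{4}$$

We need the mixed norm in the frame $R$:
$$\|g\|_{\beta,R}^2=(2\pi)^{-d}\int\prod_{j=1}^d\big(1+(R\xi)_j^2\big)^\beta|\widehat g(\xi)|^2d\xi\ \le\ \|g\|_{H^{d\beta}}^2 .$$
On the line, $|D|^\beta$ is the Fourier multiplier $|\xi|^\beta$, and $|g|_\beta=\||D|^\beta g\|_2$. In Lemmas 5–7, $0\le\beta<1/2$.

**Lemma 5.** Partition $\mathbb R$ into intervals of length $l$, and let $v(y)\in[0,1)$ be the relative position of $y$ in its interval. For $t\in[0,1]$, let $\Pi_{l,t}g$ be the interval-wise average of $\mathbf 1_{\{v\ge t\}}g$. For $0\le\theta\le1/2$, uniformly in $l$ and $t$,
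$$\|\Pi_{l,t}g-(1-t)g\|_{H^\beta}\lesssim l^\theta\|g\|_{H^{\beta+\theta}},\qquad|\Pi_{l,0}g|_\beta\lesssim l^{-\beta}\|g\|_2 .$$

**Lemma 6.** Uniformly in $R$ and $S$, $\ \|(\Pi^w-\Pi)g\|_{\beta,R}\lessapprox\overline h\,\|g\|_{\beta,R}$.

**Lemma 7.** If $R$ is Haar distributed, then every measurable family $(u_R)$ satisfies
$$\|\mathbb E_Ru_R\|_{H^{d\beta}}^2\lesssim\mathbb E_R\|u_R\|_{\beta,R}^2 .$$

In the rest of this section, $\tau\lessapprox1$, and $p\asymp\log n$ unless stated otherwise. In particular $h^c\ll1$ for every $c>0$. Lemma 6 with $\beta=0$ shows that $A-\mathbb E\Pi$ has norm $\lessapprox h^{\gamma(1)}$ on $L_2(\mathbb R^d)$, where $I-\rho\,\mathbb E\Pi$ is a contraction. Thus, with or without rotation and for large $n$,
$$\|(I-\rho A)^tg\|_2\le2\|g\|_2\qquad(t\le T). \tag{5}$$

### 5.2 Upper Bound of the Approximation Error

Let $B_1=\mathbb E_{R,S}\sum_j(I-\Pi_j)$.

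**Proposition 8.** With rotation, for $0\le a<d/2$ and $0\le\theta\le1/2$,
$$\|Bg\|_{H^a}\lessapprox h^{\gamma(\theta)}\|g\|_{H^{a+\theta}}, \tag{6}$$
$$\|(B-B_1)g\|_{H^a}\lessapprox h^{2\gamma(\theta)}\|g\|_{H^{a+2\theta}}+h^{\gamma(1)}\|g\|_{H^a}. \tag{7}$$

**Proposition 9.** With rotation, for fixed $T_0\ge d+1$, we have $\sup_{f\in\mathcal F^s}\|B^{T_0}f\|_w\lessapprox h^{\kappa_{T_0}}$.

### 5.3 Lower Bounds of the Approximation Error

The next lemma says that, far from the origin, a random rotation also acts as a random shift.

**Lemma 10.** Fix $S$, and let $R$ be Haar distributed. Let $\mathcal K(x,z)$ be the probability that $x$ and $x+z$ share a grid cell, and put $\mathcal K_0(z)=\mathbb E_R\prod_j(1-|(Rz)_j|/h_j)_+$. Both vanish for $|z|>\sqrt d\,\overline h$. For $x\ne0$ and $0<\varrho<1$,
$$|\mathcal K(x,z)-\mathcal K_0(z)|\lesssim\varrho+\varrho^{-d-2}\,(\overline h/\underline h)\,(\overline h/|x|)^{1/2}.$$

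Suppose that $w(0)>0$, and fix $\ell_0\in(0,1/3)$ such that $w\gtrsim1$ on $\{|x|\le3\ell_0\}$. Fix a radial $f_0\in C_c^\infty(\mathbb R^d)$ with $f_0(x)=|x|^2$ for $|x|\le6$. For $s>d/2$ put
$$f_\ell(x)=c_*\ell^{\theta_s}f_0(x/\ell),$$
where $c_*>0$ is a sufficiently small constant.

**Proposition 11.** With rotation, if $w(0)>0$, $s>d/2$ and $T\lessapprox1$, then $\sup_{f\in\mathcal F^s}\|B^Tf\|_w\gtrapprox h^\kappa$. For $s\ge(d+1)/2$, the bound holds at $f=f_{\ell_0}$.

**Proposition 12.** Let $w$ and $f$ be as in Theorem 3.

(i) Without rotation, $\|B^Tf\|_w\gtrapprox h$ whenever $T\lessapprox1$.

(ii) With or without rotation, $\|B^{T_*}f\|_w\gtrapprox h^{2T_*}$ for fixed $T_*$.

### 5.4 Bounding the Sample Error Term

Let $\bar F_T$ be the expectation of $F_T$ given the data. It follows recursion (1) with the average of $K$ trees replaced by $A^{\mathrm D}$. The next two results hold with or without rotation, for $\|f\|_2\le1$ and $\|f\|_\infty\le1$.

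**Proposition 13.** Let $g_T=(I-\rho A)^Tf$. Uniformly in $f$,
$$\mathbb E\|F_T-f+g_T\|_w^2\lessapprox\frac{2^p}n+\frac1{TK},\qquad\mathbb E\|\bar F_T-f+g_T\|_w^2\lessapprox\frac{2^p}n .$$

**Proposition 14.** Assume only that $p\gtrsim\log n$ and $\tau\lessapprox1$. If $\|f\|_w\gtrsim1$, then $\mathcal E_n(f)\gtrsim\min\{1,2^{(1-\eta)p}/n\}$ for every fixed $\eta\in(0,1)$.

## 6 Proofs

### 6.1 Proofs Related to Section 5.1

**Proof of Lemma 4.** On the sample, each histogram is an orthogonal projection. Therefore the residual norms in (1) do not increase, and
$$\|F_T\|_\infty\le\tau\sqrt n\,\|Y\|_n . \tag{8}$$
Couple the two models so that the sample and an independent test point agree and lie in $\{|x|<r\}$, except with probability $O(n^{-9})$. Outside the exceptional event the predictions agree. That event does not involve the noise, so by (8) it contributes $O(n^{-6})$.

Let $w$ be the original density, $\tilde w$ the new one, and $|\alpha|\le2d$. Where $w\ge n^{-20}$, Assumption A gives $|\partial^\alpha w|\lesssim(\log n)^{C_0}w$. Where $0<w<n^{-20}$, it gives
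$$|\partial^\alpha w|/w_0\lesssim w(1+|\log w|)^{C_0(d+2)}\lesssim\sqrt w\le n^{-10}.$$
Where $w=0$, these derivatives vanish by continuity. Also $|\partial^\alpha w_0|\lesssim w_0$. Hence $|\partial^\alpha\tilde w|\lessapprox\tilde w$, which gives the first part of (2).

Let $L\ge1$ be a bound for $|\nabla\log\tilde w|$ with $L\lessapprox1$. Shrink $C$ towards any $y\in C$ by the factor $(2r\sqrt dL)^{-1}$. On the smaller box $\tilde w\ge\tilde w(y)/e$, which gives the second part. ∎

**Proof of Lemma 5.** Put $u=\Pi_{l,t}g$ and $e=u-(1-t)g$. For the first claim it suffices to prove $|e|_\beta\lesssim l^\theta|g|_{\beta+\theta}$, including for $\beta=0$. By scaling we may take $l=1$.

Let $\Delta_zg=g(\cdot+z)-g$. Plancherel's theorem gives $\|\Delta_zg\|_2\le2|z|^a|g|_a$ for $0\le a\le1$, and
$$|g|_a^2\asymp\int\|\Delta_zg\|_2^2\,|z|^{-1-2a}dz\qquad(0<a<1). \tag{9}$$
Now $e(x)$ is the integral of $\mathbf 1_{\{v(y)\ge t\}}(g(y)-g(x))$ over the interval containing $x$. Hence
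$$\|e\|_2^2\le\int_{|z|\le1}\|\Delta_zg\|_2^2dz\lesssim|g|_{\beta+\theta}^2 .$$
This settles $\beta=0$. For $\beta>0$, it also bounds the part $|z|>1$ of the integral (9) for $|e|_\beta^2$.

For $|z|\le1$, the step function $u$ satisfies
$$\|\Delta_zu\|_2^2=|z|\,\|\Delta_1u\|_2^2\le|z|\,\|\Delta_1g\|_2^2\lesssim|z|\,|g|^2_{\beta+\theta},$$
because $\Pi_{1,t}$ is a contraction commuting with unit shifts. Its contribution is integrable since $\beta<1/2$. The contribution of $g$ is bounded using $|z|^{-2\beta}\le|z|^{-2(\beta+\theta)}$ and (9).

The second claim follows from (9) and $\|\Delta_zu\|_2^2\le4\min\{1,|z|\}\|g\|_2^2$. ∎

**Proof of Lemma 6.** Work in the rotated coordinates, and let $H=\mathrm{diag}(h_1,\dots,h_d)$. If $v(y)\in[0,1)^d$ is the relative position of $y$ in its cell, then $(\Pi^w-\Pi)g=\Pi\big(\Psi(v(\cdot),\cdot)g\big)$, where
$$\Psi=\frac1Z-1,\qquad Z(v,y)=\int_{[0,1]^d}e^{\phi}du,\qquad\phi=\log w(y+H(u-v))-\log w(y).$$
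For $J\subset\{1,\dots,d\}$, let $\partial^J$ differentiate once in each coordinate of $J$. By (2), $|\partial_v^J\partial_y^{J'}\phi|\lessapprox\overline h$ for all $J,J'$. This follows from the chain rule if $J\ne\emptyset$ and from the mean value theorem otherwise. Moreover $1/Z\lessapprox1$ by (2), and $\overline h\lessapprox1$.

Thus each such derivative of $Z$ of positive order is $\lessapprox\overline hZ$ in modulus, and
$$|\partial_v^J\partial_y^{J'}\Psi|\lessapprox\overline h .$$
For $\Psi$ itself, use $|\Psi|\lesssim\sup|\phi|$ if $\sup|\phi|\le1$, and $|\Psi|\lessapprox1\le\sup|\phi|$ otherwise.

Apply the fundamental theorem of calculus in each $v_j$. With $t_j=0$ for $j\notin J$, this gives
$$(\Pi^w-\Pi)g=\sum_J\int_{[0,1]^J}\Big(\bigotimes_{j=1}^d\Pi_{h_j,t_j}\Big)\big(\partial_v^J\Psi(t,\cdot)\,g\big)\,dt_J .$$
Multiplication by $\partial_v^J\Psi(t,\cdot)$ has norm $\lessapprox\overline h$ for $\|\cdot\|_{0,R}$ and, by the Leibniz rule, for $\|\cdot\|_{1,R}$. By interpolation the same holds for $\|\cdot\|_{\beta,R}$. This norm is the Hilbert tensor product of $d$ copies of $H^\beta(\mathbb R)$. The tensor product operator is therefore bounded by Lemma 5 with $\theta=0$. ∎

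**Proof of Lemma 7.** Let $U$ be uniform on the unit sphere and $G$ standard Gaussian. Then
$$\mathbb E|G|^{-2d\beta}\ \mathbb E\prod_j|U_j|^{-2\beta}=\big(\mathbb E|G_1|^{-2\beta}\big)^d<\infty .$$
Consequently
$$\mathbb E_R\prod_j|(R\xi)_j|^{-2\beta}\lesssim|\xi|^{-2d\beta}. \tag{10}$$
With $W_R(\xi)=\prod_j(1+(R\xi)_j^2)^\beta\ge1$, we obtain $\mathbb E_RW_R^{-1}\lesssim(1+|\xi|^2)^{-d\beta}$. The Cauchy–Schwarz inequality gives
$$|\mathbb E_R\widehat u_R|^2\le\mathbb E_RW_R^{-1}\cdot\mathbb E_R\big(W_R|\widehat u_R|^2\big).$$
Multiply by $(1+|\xi|^2)^{d\beta}$ and integrate. ∎

### 6.2 Proofs Related to Section 5.2

**Proof of Proposition 8.** Let $\beta=a/d$, and expand
$$I-\Pi^w=\sum_j(I-\Pi_j)-\sum_{|J|\ge2}\prod_{j\in J}(\Pi_j-I)-(\Pi^w-\Pi).$$
Tensorizing Lemma 5 with $t=0$ gives, for any $\theta_j\in[0,1/2]$,
$$\Big\|\prod_{j\in J}(\Pi_j-I)g\Big\|_{\beta,R}\lesssim\prod_{j\in J}h_j^{\theta_j}\ \|g\|_{H^{a+\sum_{j\in J}\theta_j}} .$$
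Lemma 6 bounds the last term of the expansion. Apply Lemma 7 for fixed $S$, and then average over $S$ using (3). For (6), take one $\theta_j$ equal to $\theta$ and the others zero. For (7), take two of them equal to $\theta$. ∎

**Proof of Proposition 9.** If $s\le d/2$, apply (6) $T_0$ times with $\theta=s/T_0$.

If $s>d/2$, fix $a<d/2$. One application gives $\|Bf\|_{H^a}\lessapprox h^{\gamma(\theta_s)}$. Follow it by $T_0-1$ applications with $\theta=a/(T_0-1)\le1/2$. Since $\log(1/h)\asymp\log n$, letting $a\uparrow d/2$ costs only a factor $n^{o(1)}$. ∎

### 6.3 Proofs Related to Section 5.3

**Proof of Lemma 10.** We first show that, for Lipschitz $G$ on $SO(d)$ and $\zeta\ne0$,
$$|\mathbb E_R\,e^{i\zeta\cdot Rx}G(R)|\lesssim(|\zeta||x|)^{-1/2}(\|G\|_\infty+\mathrm{Lip}\,G). \tag{11}$$
Choose a plane containing $\zeta$. Let $V$ be the orthogonal projection onto it, and let $O_t$ rotate it by the angle $t$. Replace $R$ by $O_tR$ and average over $t$. The phase becomes $\lambda\cos(t-t_0)$ with $\lambda=|\zeta||VRx|$. Van der Corput's lemma (Stein, 1993, Chapter VIII) gives
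$$\Big|\int_0^{2\pi}e^{i\lambda\cos(t-t_0)}g(t)dt\Big|\lesssim\lambda^{-1/2}(\|g\|_\infty+\|g'\|_\infty).$$
Since $\mathbb E|VRx|^{-1/2}\lesssim|x|^{-1/2}$, (11) follows.

Let $\Xi(y,y')$ indicate that $y$ and $y+y'$ lie in the same cube of the unit grid. It is periodic in $y$, with mean $\prod_j(1-|y_j'|)_+$. With $H=\mathrm{diag}(h_j)$,
$$\mathcal K(x,z)=\mathbb E_R\,\Xi\big(H^{-1}(Rx+r\mathbf 1),H^{-1}Rz\big).$$
Enlarge or erode the set $\{\Xi=1\}$ by $\varrho$, and mollify its indicator at scale $\varrho$. This yields functions $\Xi^-\le\Xi\le\Xi^+$, periodic in $y$, whose derivatives of order $i$ are $O(\varrho^{-i})$. They differ only if $y$ or $y+y'$ is within $O(\varrho)$ of a grid hyperplane. Their means in $y$ therefore differ by $O(\varrho)$.

Their Fourier coefficients of index $k\in\mathbb Z^d\setminus\{0\}$ have $C^1$ norm $O(\varrho^{-d-2}|k|^{-d-1})$ as functions of $y'$. Apply (11) to each of these terms with $\zeta=2\pi H^{-1}k$, using $|\zeta|\ge1/\overline h$ and $|z|\le\sqrt d\,\overline h$. Summing over $k$ proves the lemma. ∎

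**Proof of Proposition 11.** We construct a test function that detects the singularity created by the first iteration, and then show that the later iterations hardly affect it.

*Step 1: the scales and the target.* Write $\theta=\theta_s$ and $m=h^{\gamma(\theta)}\ge h^\theta$. Let $k$ maximize $\mathrm P(S_1=k)2^{-k\theta}$. These $p+1$ numbers sum to $m$. They are proportional to binomial probabilities with parameter
$$q=\frac{2^{-\theta}}{d-1+2^{-\theta}}\in(0,1/d),$$
so $k=qp+O(1)$. Put $\delta=2r2^{-k}$ and $c_0=(1-dq)/2\in(0,1/2)$. Then
$$\delta=h^{1-2c_0+o(1)},\qquad m\delta^{-\theta}\lessapprox\mathrm P(S_1=k)\ll1, \tag{12}$$
where the last relation is Hoeffding's inequality.

Let $\ell=\delta$ if $s<(d+1)/2$, and $\ell=\ell_0$ otherwise. Take $f=f_\ell$. For $a\ge0$ we have $\|f\|_{H^a}\lesssim c_*\ell^{d/2+\theta-a}$, so $f\in\mathcal F^s$. Put $c_1=c_0/(2d+6)$, fix $0<\eta<c_1/(d+2)$, and define
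$$b=h^{1+\eta},\qquad\nu=b^{-d/2}(\ell/\delta)^{1/2},\qquad\Gamma=mb^{d/2}\nu=m(\ell/\delta)^\theta .$$
The last equality holds because $\ell=\delta$ or $\theta=1/2$. Note that $b/\ell\le h^{c_0}$.

*Step 2: the test function.* Fix an even integer $M>(d+1)/c_0$ and an even $\Theta\in C_c^\infty(-1,1)$ with $\Theta^{(M)}(0)=1$. Let $\mathcal J=\{j\in\mathbb N:\ell\le j\delta\le2\ell\}$, so that $|\mathcal J|\asymp\ell/\delta$. Set
$$\Phi(t)=\sum_{j\in\mathcal J}\Big[\Theta^{(M)}\Big(\frac{t-j\delta}b\Big)-\Theta^{(M)}\Big(\frac{t+j\delta}b\Big)\Big].$$
The function $\phi=\Phi'$ is even. Define a real radial Schwartz function $\psi$ on $\mathbb R^d$ by $\widehat\psi(\xi)=\widehat\phi(|\xi|)$. By the projection-slice identity,
$$\int_{\mathbb R^{d-1}}\psi(t,x')dx'=\phi(t). \tag{13}$$
A Schwartz function whose integrals vanish on all hyperplanes missing a closed ball is supported in that ball (Helgason, 1999, Chapter I). Hence $\psi$ is supported in $\{|x|\le3\ell\}$.

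For $\omega>0$ we have
$$|\widehat\phi(\omega)|=2(b\omega)^{M+1}|\widehat\Theta(b\omega)|\,\Big|\sum_{j\in\mathcal J}\sin(j\delta\omega)\Big|.$$
The trigonometric sum has period $2\pi/\delta\le1/b$ and mean square $|\mathcal J|/2$. Integrating period by period gives
$$\int|\xi|^{-2a}|\widehat\psi(\xi)|^2d\xi\lesssim b^{2a}\nu^2,\qquad|\langle g,\psi\rangle|\lesssim b^a\nu\|g\|_{H^a}\qquad(0\le a\le M). \tag{14}$$

By Fourier inversion, $\psi(x)$ is a constant times the average of $(|D|^{d-1}\phi)(u\cdot x)$ over unit vectors $u$. Away from zero, the convolution kernel of $|D|^{d-1}$ is a multiple of $|t|^{-d}$. If $|x|\le\ell/2$, then $u\cdot x$ is at distance at least $\ell/4$ from the support of $\phi$. Integrating by parts $M+1$ times gives $|\psi(x)|\lesssim|\mathcal J|\,\ell^{-d}(b/\ell)^{M+1}$ there. Hence
$$\|\psi\mathbf 1_{\{|x|\le\ell/2\}}\|_2\lesssim(b/\ell)^M\nu\le h\nu . \tag{15}$$

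*Step 3: the first iteration.* Since $f$ and $\psi$ are radial, $\langle B_1f,\psi\rangle=d\,\mathbb E\,\mathcal I(h_1)$, where $\mathcal I(h_1)=\langle(I-\Pi_1)f,\psi\rangle$ is computed with $R=I$.

Suppose that $h_1>3\ell$. Since $f$ is even in $x_1$, the function $\Pi_1f$ does not depend on $x_1$ for $|x_1|\le3\ell$. On the support of $\psi$, therefore, $(I-\Pi_1)f$ agrees with a function supported in a ball of radius $O(\ell)$ whose derivatives of order $i$ are $O(\ell^{\theta-i})$. By (14),
$$|\mathcal I(h_1)|\lesssim(b/\ell)^M\nu\le h^{d+1}\nu\ll\Gamma.$$

Suppose that $h_1\le3\ell$. Then only values of $f$ on $\{|x|\le6\ell\}$ enter, and there $f=c_*\ell^{\theta-2}|x|^2$. So $(I-\Pi_1)f$ depends only on $x_1$ on the support of $\psi$. The interval-wise average of $t^2$ jumps by $2ih_1^2$ at $t=ih_1$, and $\int t^2\phi=0$. By (13) and integration by parts,
$$\mathcal I(h_1)=2c_*\ell^{\theta-2}h_1\sum_{i\in\mathbb Z}ih_1\,\Phi(ih_1).$$
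This has the following consequences.

- If $h_1\ge b$, each $ih_1\mp j\delta$ is a multiple of $\min\{h_1,\delta\}\ge b$. Every bump in $\Phi$ is then evaluated at its center or outside its support, so $\mathcal I(h_1)\ge0$.
- If $h_1=\delta$, then $\mathcal I(h_1)\asymp\ell^{\theta-1}\delta|\mathcal J|\asymp\ell^\theta$.
- If $h_1<b$, there are $O(|\mathcal J|b/h_1)$ nonzero terms, so $|\mathcal I(h_1)|\lesssim\ell^\theta b/\delta\ll\ell^\theta(h/\delta)^\theta\le\Gamma$.

With (12), this gives $\langle B_1f,\psi\rangle\gtrapprox\Gamma$. Next, (7) and (14) with $a\uparrow d/2$ give
$$|\langle(B-B_1)f,\psi\rangle|\lessapprox b^{d/2}\nu\big(m^2\ell^{-\theta}+h^{\gamma(1)}\big)\le\Gamma\big(m\delta^{-\theta}+h^{\gamma(1)-\gamma(\theta)}\big)\ll\Gamma .$$
Therefore
$$\langle Bf,\psi\rangle\gtrapprox\Gamma . \tag{16}$$

*Step 4: cell averages of $\psi$ are small.* We claim that
$$\mathbb E_{R,S}\|\Pi\psi\|_2^2\ll(b/h)^d\nu^2=h^{d\eta}\nu^2 . \tag{17}$$
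Tensorize the second bound of Lemma 5, and apply the Cauchy–Schwarz inequality to $\|\Pi\psi\|_2^2=\langle\Pi\psi,\psi\rangle$ on the Fourier side. For $\beta<1/2$ this gives
$$\|\Pi\psi\|_2^2\lesssim\prod_jh_j^{-2\beta}\int\prod_j|(R\xi)_j|^{-2\beta}|\widehat\psi(\xi)|^2d\xi .$$
Now use $\prod_jh_j\ge h^d$, (10) and (14), and let $\beta\uparrow1/2$. We obtain $\mathbb E_R\|\Pi\psi\|_2^2\lessapprox h^{d\eta}\nu^2$, uniformly in $S$.

Put $\eta_1=\eta/(2d+2)$, and call $S$ *balanced* if all $h_j$ lie in $[h^{1+\eta_1},h^{1-\eta_1}]$. By Hoeffding's inequality, $S$ is unbalanced with probability $\ll1$. It remains to treat a fixed balanced $S$. We have
$$\mathbb E_R\|\Pi\psi\|_2^2=\frac1{\prod_jh_j}\iint\psi(x)\psi(x+z)\mathcal K(x,z)\,dx\,dz .$$
Here $\overline h/\ell\le h^{c_0}$ and $(\overline h/\underline h)^{d+1}\le h^{-\eta}$. Use Lemma 10 with $\varrho=h^{c_1}$ for $|x|>\ell/2$, and (15) for $|x|\le\ell/2$. Replacing $\mathcal K$ by $\mathcal K_0$ then changes the expression by
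$$O\big((\overline h/\underline h)^{d+1}h^{c_1}\nu^2\big)=O\big(h^{(d+1)\eta}\nu^2\big).$$
With $\mathcal K_0$, the expression equals
$$(2\pi)^{-d}\int|\widehat\psi(\xi)|^2\ \mathbb E_R\prod_j\operatorname{sinc}^2\big(h_j(R\xi)_j/2\big)\,d\xi,\qquad\operatorname{sinc}t=\frac{\sin t}t .$$
The inner expectation is $O((\underline h|\xi|)^{-d-1})$. To see this, split the sphere according to the largest coordinate of $R\xi/|\xi|$ in modulus. That coordinate contributes a factor $O((\underline h|\xi|)^{-2})$. On this part of the sphere the other $d-1$ coordinates have a bounded joint density, and each integrates to $O((\underline h|\xi|)^{-1})$.

By (14), the integral is $\lesssim(b/\underline h)^{d+1}\nu^2\le h^{(d+1/2)\eta}\nu^2$. This proves (17).

Cells meeting the support of $\psi$ satisfy $\mathrm P_X(C)\gtrapprox|C|$ by (2). Hence
$$\|A(\psi/w)\|_w^2\le\mathbb E\sum_C\frac{(\int_C\psi)^2}{\mathrm P_X(C)}\lessapprox\mathbb E\|\Pi\psi\|_2^2.$$
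Since $A$ is self-adjoint on $L_2(w)$, there is $c_2\in(0,1)$ such that, for all $g$,
$$|\langle Ag,\psi\rangle|\le h^{c_2}(b/h)^{d/2}\nu\,\|g\|_w . \tag{18}$$

*Step 5: the later iterations.* Put $u_t=B^tf$, so that $u_T=Bf-\sum_{t=1}^{T-1}Au_t$. Let $\Omega=h^{-(1-c_2/d)}$, and fix $T_0\ge d+1$ with $\kappa_{T_0}\ge\kappa-c_2/2$. For each $t\ge1$ we decompose $u_t=u'+u''$ so that $\widehat{u'}$ is supported in $\{|\xi|\le\Omega\}$ and, uniformly in $t$,
$$\|u'\|_{H^a}\lessapprox m\quad\text{for each }a<d/2,\qquad\|u''\|_w\lessapprox m\Omega^{-d/2}=mh^{(d-c_2)/2}.$$
For $t\le T_0$, (6) gives $\|u_t\|_{H^a}\lessapprox m$, and we cut the Fourier transform at $\Omega$. For $t>T_0$, we take $u'=0$ and use $\|u_t\|_w\le\|u_{T_0}\|_w$ with Proposition 9.

By (18), $|\langle Au'',\psi\rangle|\lessapprox h^{c_2/2}\Gamma$. By (4), we can choose $\vartheta$ with $\Omega^\vartheta h^{\gamma(\vartheta)}\ll1$. Write $Au'=u'-Bu'$, and use (14) and (6):
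$$|\langle Au',\psi\rangle|\lesssim b^{a+1}\nu\|u'\|_{H^{a+1}}+b^a\nu\|Bu'\|_{H^a}\lessapprox mb^a\nu\big(b\Omega+\Omega^\vartheta h^{\gamma(\vartheta)}\big).$$
Letting $a\uparrow d/2$, we find that $|\langle Au_t,\psi\rangle|\ll\Gamma$ uniformly in $t\ge1$.

Since $T\lessapprox1$, (16) now gives $\langle u_T,\psi\rangle\gtrapprox\Gamma$. Finally, $w\gtrsim1$ on the support of $\psi$, and $\|\psi\|_2\lesssim\nu$. Therefore
$$\|u_T\|_w\gtrapprox\Gamma/\nu=h^{\kappa+d\eta/2}.$$
The function $f$ does not depend on $\eta$, which can be arbitrarily small. ∎

**Proof of Proposition 12.** (i) We may assume that $\partial_1f(0)\ne0$. Fix $\eta>0$, and put $k=\lceil(1+\eta)p/d\rceil$ and $\delta=2r2^{-k}$. Let $I-Q$ be Lebesgue averaging in $x_1$ over the intervals of the grid $\delta\mathbb Z$. If $S_1\le k$, then $Q\Pi^w=0$.

Suppose that $S_1>k$. Let $\widetilde\Pi^w$ belong to the coarser grid in which $S_1$ is replaced by $k$, so that $Q\widetilde\Pi^w=0$. The function $g'=(I-Q)g$ does not depend on $x_1$ within a coarse cell. By (2), the averages of $w$ in $x_1$ over a fine interval and over its coarse ancestor have ratio $1+O(n^{o(1)}\delta)$. Hence
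$$|\Pi^wg'-\widetilde\Pi^wg'|\lessapprox\delta\,\widetilde\Pi^w|g'|.$$
Both projections have norm $\lessapprox1$ on $L_2(\mathbb R^d)$, again by (2). Thus
$$\|QAg\|_2\lessapprox\mathrm P(S_1>k)\big(\|Qg\|_2+\delta\|g\|_2\big),$$
and $\mathrm P(S_1>k)\ll1$ by Hoeffding's inequality.

Poincaré's inequality gives $\|Qf\|_2\lesssim\delta$. Iterating the last display along $u_t=B^tf$, and using (5) and $T\lessapprox1$, gives $\|Qu_T-Qf\|_2=o(\delta)$. Take a cube $U$ around the origin, with side of order one and faces on $\delta\mathbb Z$, on which $w\gtrsim1$ and $|\partial_1f|\gtrsim1$. Then
$$\|u_T\|_w\gtrsim\|Qu_T\|_{L_2(U)}\ge\|Qf\|_{L_2(U)}-o(\delta)\gtrsim\delta\ge h^{1+\eta}.$$
Let $\eta\downarrow0$.

(ii) Choose a ball around the origin on which $w\gtrsim1$ and $\nabla f$ is within $|\nabla f(0)|/(2\sqrt d)$ of $\nabla f(0)$. In every frame, some partial derivative of $f$ is bounded away from zero on this ball. The variance of $f$ on each cell inside the ball is therefore $\gtrsim\underline h^2$.

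For fixed $\eta\in(0,1)$, all $h_j$ lie in $[h^{1+\eta},h^{1-\eta}]$ with probability tending to one. Hence
$$\langle Bf,f\rangle_w=\mathbb E\|f-\Pi^wf\|_w^2\gtrapprox h^2.$$
Jensen's inequality for the spectral measure of $f$ gives
$$\|B^{T_*}f\|_w\ge\|f\|_w\big(\langle Bf,f\rangle_w/\|f\|_w^2\big)^{T_*}\gtrapprox h^{2T_*}.\qquad∎$$

### 6.4 Proofs Related to Section 5.4

Let $N_C$ be the number of sample points in $C$. Let $\Lambda\le n$ be the supremum of $n\mathrm P_X(C)/N_C$ over rotated boxes with $N_C\ge1$. For every partition, Jensen's inequality within cells gives
$$\|\Pi^{\mathrm D}_\pi u\|_w\le\sqrt\Lambda\,\|u\|_n . \tag{19}$$
The relative Vapnik–Chervonenkis inequality (Anthony and Shawe-Taylor, 1993) states that
$$\mathrm P\Big(\sup_C\frac{\mathrm P_X(C)-N_C/n}{\sqrt{\mathrm P_X(C)}}>t\Big)\le4\,\mathfrak s(2n)\,e^{-nt^2/4},$$
where $\mathfrak s$ is the growth function of the class. It is polynomial for rotated boxes, which are intersections of $2d$ half-spaces. Hence $\Lambda\le C\log n$ with probability at least $1-n^{-10}$.

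Throughout this subsection, $\mathcal M=I-\rho A^{\mathrm D}$ acts on the sample. It is a contraction for $\|\cdot\|_n$ and depends only on the design.

**Proof of Proposition 13.** Put $g_t=(I-\rho A)^tf$ and $E_t=F_t-f+g_t$. Then
$$E_t=E_{t-1}-\rho A^{\mathrm D}E_{t-1}+\rho\zeta_t+\rho\mu_t,\qquad E_0=0, \tag{20}$$
where
$$\zeta_t=A^{\mathrm D}(g_{t-1}+\varepsilon)-Ag_{t-1},\qquad\mu_t=\Big(\frac1K\sum_k\Pi^{\mathrm D}_{\pi_{t,k}}-A^{\mathrm D}\Big)(Y-F_{t-1}).$$

Fix a grid, and put $g=g_{t-1}$ and $m_C=\mathbb E(g(X)^2\mid X\in C)$. Given $N_C\ge1$, the value of $\Pi^{\mathrm D}(g+\varepsilon)-\Pi^wg$ on $C$ has second moment at most $(\sigma^2+m_C)/N_C$. If $N_C=0$, its square is at most $m_C$. Also $\mathbb E(N_C+1)^{-1}\le1/(n\mathrm P_X(C))$. In both norms $\|\cdot\|_n$ and $\|\cdot\|_w$, it follows that
$$\mathbb E\|\Pi^{\mathrm D}(g+\varepsilon)-\Pi^wg\|^2\le2\sum_C(\sigma^2+m_C)\min\{\mathrm P_X(C),1/n\}.$$
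At most $2^p$ cells meet $\{|x|<r\}$, and the others have total mass $O(n^{-10})$. By (2) and (5), $\sum_Cm_C\lessapprox2^p\|g\|_2^2\lesssim2^p$. Averaging over grids gives $\mathbb E\|\zeta_t\|^2\lessapprox2^p/n$ in both norms.

Given the data, the $\mu_t$ are martingale differences. Since residual norms do not increase, their conditional second moments are at most $\|Y\|_n^2/K$ in $\|\cdot\|_n$ and at most $\Lambda\|Y\|_n^2/K$ in $\|\cdot\|_w$. On the sample, $E_t=\rho\sum_{i\le t}\mathcal M^{t-i}(\zeta_i+\mu_i)$. Since $\rho^2T/K=\tau^2/(TK)$, we obtain
$$\max_{t\le T}\mathbb E\|E_t\|_n^2\lessapprox\frac{2^p}n+\frac1{TK}.$$

Now sum (20) over $t$, as an identity between functions. On $\{\Lambda\le C\log n\}$, use (19) for the terms $A^{\mathrm D}E_{t-1}$, the triangle inequality for the $\zeta_t$, and orthogonality for the $\mu_t$. This gives the first bound on that event, and (8) handles its complement. For $\bar F_T$ the same proof applies with $\mu_t=0$. ∎

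**Proof of Proposition 14.** Write $\bar F_T=\mathcal WY=\sum_iW_iY_i$, where $\mathcal W=\rho\sum_{t=0}^{T-1}A^{\mathrm D}\mathcal M^t$. The functions $W_i$ depend only on the design. Put $\omega(x,y)=\mathbb E(W_1(x)\mid X_1=y)$. Exchangeability and Jensen's inequality give
$$\mathcal E_n(f)\ge\sigma^2\,\mathbb E\sum_i\|W_i\|_w^2\ge\sigma^2n\iint\omega(x,y)^2w(x)w(y)\,dx\,dy .$$
Let $\chi_\zeta(x)=e^{i\zeta\cdot x}$. Then $\mathbb E\mathcal W(\chi_\zeta f)(x)=n\int\omega(x,y)\chi_\zeta(y)f(y)w(y)dy$. Since $f$ and $w$ are bounded, Plancherel's theorem in $y$ gives
$$\int\|\mathbb E\mathcal W(\chi_\zeta f)\|_w^2\,d\zeta\lesssim n\,\mathcal E_n(f). \tag{21}$$

Let $|\zeta|\le h^{-(1-\eta)}$. Pointwise,
$$|A^{\mathrm D}(\chi_\zeta u)-\chi_\zeta A^{\mathrm D}u|\le\mathbb E_{R,S}\big[\min\{2,\sqrt d\,|\zeta|\overline h\}\ \Pi^{\mathrm D}|u|\big].$$
By (3) and (4),
$$\alpha:=\mathbb E\min\{2,\sqrt d\,|\zeta|\overline h\}\lesssim\mathbb E(|\zeta|h_1)^\vartheta\ll1.$$
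The commutator of $\mathcal M^t$ with $\chi_\zeta$ therefore has norm at most $\tau\alpha$ on the sample. With (19), this yields
$$\|\mathbb E\mathcal W(\chi_\zeta f)-\chi_\zeta\,\mathbb E\mathcal Wf\|_w\le\tau(1+\tau)\,\alpha\,\mathbb E\sqrt\Lambda=o(1),$$
uniformly in these $\zeta$.

If $\mathcal E_n(f)\ge\|f\|_w^2/4$, there is nothing to prove. Otherwise $\|\mathbb E\mathcal Wf\|_w=\|\mathbb EF_T\|_w\ge\|f\|_w/2$. The left side of (21) is then $\gtrsim h^{-d(1-\eta)}=2^{(1-\eta)p}$. ∎

### 6.5 Proofs Related to Section 3

By Lemma 4, it suffices to prove the theorems in the modified model.

**Proof of Theorem 1.** Proposition 13 gives
$$\mathcal E_n(f)\lessapprox\|(I-\rho A)^Tf\|_w^2+\frac{h^{-d}}n+\frac1{TK}.$$
Part (ii) now follows from Proposition 9.

For part (i), fix $T_0\ge d+1$. If $\rho=1$ and $T\to\infty$, then eventually $\|B^Tf\|_w\le\|B^{T_0}f\|_w$. If $\tau\ge\log n$, then distinguishing $\lambda\le1/2$ from $\lambda>1/2$ gives
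$$(1-\rho\lambda)^T\le2^{T_0}(1-\lambda)^{T_0}+n^{-1/2}\qquad(0\le\lambda\le1).$$
In both cases, the spectral theorem and Proposition 9 yield $\|(I-\rho A)^Tf\|_w^2\lessapprox h^{2\kappa_{T_0}}+1/n$. Let $T_0\to\infty$ and insert $h\asymp n^{-1/(2\kappa+d)}$. ∎

**Proof of Theorems 2 and 3.** The estimator is linear in $Y$, so its risk depends on the noise only through $\sigma^2$. For $s\le d/2$, Theorem 2 is therefore the classical minimax lower bound recalled in Section 3.1.

We treat the remaining claims together. Let $\mathcal E$ be the risk or worst-case risk to be bounded. Let $\kappa'$ be $\kappa$, $1$ or $2T_*$, according to the claim. Let $f^\circ$ be $f_{\ell_0}$ in Theorem 2 and the given function in Theorem 3. It suffices to consider subsequences along which $p/\log n$ converges in $[0,\infty]$.

Suppose that the limit is zero. Every split meeting $\{|x|<2^{-p}\}$ passes through the origin, so $F_T$ is constant along rays in that ball. Near the origin, $f^\circ$ is a positive multiple of $|x|^2$ or has a nonzero gradient. Hence $\mathcal E\gtrsim2^{-p(d+4)}=n^{-o(1)}$.

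If the limit is infinite, Proposition 14 applied to $f^\circ$ gives $\mathcal E\gtrsim1$.

Otherwise $p\asymp\log n$, and Proposition 14 gives $\mathcal E\gtrapprox\min\{1,2^p/n\}$. We may assume that $2^p\le n$. For each target $f$ covered by $\mathcal E$, Jensen's inequality and the second bound of Proposition 13 give
$$\|(I-\rho A)^Tf\|_w^2\lessapprox\mathcal E+2^p/n\lessapprox\mathcal E .$$
Bernoulli's inequality gives $(1-\rho\lambda)^T\ge(1-\lambda)^{\lceil\tau\rceil}$ on $[0,1]$. The left side above is therefore at least $\|B^{\lceil\tau\rceil}f\|_w^2$. Propositions 11 and 12 now yield
$$\mathcal E\gtrapprox h^{2\kappa'}+\frac{h^{-d}}n\ \ge\ n^{-\frac{2\kappa'}{2\kappa'+d}}.\qquad∎$$
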